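# Convergence Analysis of Lock-Free SGD with Arbitrary Delays: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** On shared-memory machines, SGD is often run without locks (Hogwild!), so that threads read and update the model one coordinate at a time. We determine how delays affect this algorithm, with a constant learning rate and without assuming sparse or bounded gradients. For smooth non-convex objectives, $n$ threads and $T$ gradients, the worst-case ergodic rate is
$$\Theta\big(1/\sqrt T+n^{2/3}(n+\tau)^{1/3}/T\big),$$
where $\tau\le T$ bounds only the duration of a read. With no assumption on delays, the second term becomes $(n/T)^{2/3}$. We also find the exact rate against a scheduler that observes the samples. For convex objectives the cube root disappears: every schedule fixed in advance gives $\mathcal O(1/\sqrt T+n\log^2T/T)$.

## 1 Introduction

Stochastic Gradient Descent (SGD) minimizes a smooth function $f:\mathbb R^d\to\mathbb R$ through the iteration
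$$x_{k+1}=x_k-\eta g_k,$$
where $\eta>0$ is the learning rate and $g_k$ is an unbiased estimate of $\nabla f(x_k)$. Its simplest parallel version is Hogwild! [2], in which $n$ threads run this loop on one shared vector without locking it.

Such a system differs from a parameter server in two ways. An update may be only partly written when other threads see it. A read may also be *torn*: its coordinates come from different times, so the gradient is evaluated at a point that the model never visited.

Alistarh, De Sa and Konstantinov [3] asked whether the known linear dependence of lock-free SGD on the maximum delay $\tau_{\max}$ is inherent. For strongly convex objectives they reduced it to $\sqrt{n\tau_{\max}}$. To our knowledge, the correct dependence has remained open for both non-convex and convex objectives.

We approach this question through the analysis of sparsified asynchronous SGD by Candela, Franzese, Filippone and Michiardi [1]. They treat a gradient that is both sparsified and stale as a single search direction, which only needs to be *coherent* with the current gradient. They then re-index the sum of squared stale gradients, so that staleness does not multiply it. A partly written update is also a sparsified stale gradient, with the coordinates chosen by the scheduler.

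Coherence is an assumption in [1], and it can fail for individual lock-free updates. We prove that it holds for blocks of updates, and we find the learning rate at which it breaks down.

### 1.1 Related work

Analyses that allow inconsistent reads restrict the delay of the whole read–compute–write cycle [4–9]. For non-convex objectives, the sharpest bound we know is $\mathcal O(1/\sqrt T+\tau_{\max}/T)$ [8]. It gives no convergence if one thread stalls for a constant fraction of the run.

The upper bound of [3] assumes bounded second moments of the gradients and contains a factor $\sqrt d$. The lower bound there concerns the contraction of one particular iterate, at learning rates that the upper bound excludes. It does not determine the ergodic rate.

More is known when whole vectors are read and written atomically. Koloskova et al. [10] obtained the delay term $\sqrt{n\tau_{\max}}/T$ with a constant learning rate, and delay-adaptive learning rates give $n/T$ [10, 11]. Recently, Zhu and Wu [12] matched the delay-adaptive guarantee with a constant learning rate on non-convex objectives. This line of work leaves coordinate-wise asynchrony aside, as stated explicitly in [10, 13]. Our lower bound shows that the guarantee of [12] fails for lock-free SGD. Delays that depend on the data are studied, for a parameter server, in [14].

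We use several existing tools:

- Virtual iterates and diagonal masks come from [5], and the numbering of jobs after their read comes from [6].
- Our count of jobs that cross a block boundary is a version of Lemma 6.2 of [3].
- The convex proof compares with earlier iterates, as in [15], and uses the dyadic argument of Rademacher and Menshov in its square-variation form [16].

### 1.2 Contributions

Let $f$ be $L$-smooth, with initial gap at most $\Delta$ and gradient variance at most $\sigma^2$. Suppose that at most $\tau\le T$ gradients are drawn during any one read. For schedules fixed in advance, we prove that a suitable constant learning rate gives
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2=\mathcal O\left(\frac{L\Delta\,n^{2/3}(n+\tau)^{1/3}}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\right).$$
Computations and writes may take arbitrarily long, and the bound is dimension-free. We prove a matching lower bound for every constant learning rate. Both bounds extend, with one additional term, to an adaptive scheduler with bounded noise. For convex objectives, we prove a rate that contains no delay parameter.

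Section 2 defines the algorithm and Section 3 states the results. Section 4 proves the lower bound. The upper bounds are proved in the appendices.

## 2 Lock-Free Asynchronous SGD

We use the shared-memory model of [3].

**Definition 1.** There are $n$ threads and a shared vector $X\in\mathbb R^d$, initially $x_0$. Each thread performs *jobs* one after another. A job:

1. reads each coordinate of $X$ once, obtaining a *view* $v$;
2. *draws* a stochastic gradient $g$ at $v$;
3. for each coordinate $j$, atomically adds $-\eta g[j]$ to $X[j]$.

A scheduler interleaves the individual reads, draws and writes. It may stall threads forever.

We consider executions with at least $T$ draws, and number jobs $k=0,1,\dots$ in the order of their draws. Job $k$ has view $v_k$ and stochastic gradient
$$g_k=h_k+\xi_k,\qquad h_k=\nabla f(v_k).$$
Let $x_k$ be the content of $X$ at draw $k$. The *read phase* of job $k$ lasts from its first read to its draw, and $\tau_k$ is the number of other draws in this phase. The draw can be placed immediately after the last read, so the time spent computing the gradient does not count towards $\tau_k$.

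**Sparsification by the scheduler.** A *mask* is a diagonal matrix with entries in $\{0,1\}$.

**Definition 2.** For $i<k$, the mask $P_{k,i}$ selects the coordinates that job $i$ has not written by draw $k$. The mask $Q_{k,i}$ selects each coordinate $j$ that job $i$ has not written when job $k$ reads $j$.

With the virtual iterate $z_k=x_0-\eta\sum_{i<k}g_i$, we have
$$x_k=z_k+\eta\sum_{i<k}P_{k,i}\,g_i,\qquad v_k=z_k+\eta\sum_{i<k}Q_{k,i}\,g_i. \tag{1}$$

## 3 Ergodic convergence

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.

**Assumption 2.** Let $\mathcal F_k$ be the history just before $\xi_k$ is sampled, including the choice of job $k$. Then $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma^2$.

**Assumption 3.** One of the following holds.

- **(O)** The scheduler is *oblivious*: the order of events is fixed in advance. We set $\varsigma=\sqrt n\,\sigma$.
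- **(A)** The scheduler is *adaptive*: it may randomize and use the whole past, including the samples. Moreover, $\|\xi_k\|\le\sigma$ almost surely. We set $\varsigma=n\sigma$.

**Assumption 4.** For all $k<T$, we have $\tau_k\le\tau$.

Assumption 4 always holds with $\tau=T$. We define
$$K=n^{2/3}(n+\tau)^{1/3}.$$
Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 1.** *Under Assumptions 1–4, if $T\ge17K$ and $\eta\le1/(136LK)$, then*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le C\left(\frac{\Delta}{\eta T}+\eta L\sigma^2+\eta^2L^2\varsigma^2\right).$$

Put $\eta_1=(\Delta/(L\sigma^2T))^{1/2}$ and $\eta_2=(\Delta/(L^2\varsigma^2T))^{1/3}$.

**Corollary 1.** *With $\eta=\min\{1/(136LK),\eta_1,\eta_2\}$, the bound of Theorem 1 is $\mathcal O(\mathcal R)$, where*
$$\mathcal R=\frac{L\Delta K}{T}+\sigma\sqrt{\frac{L\Delta}{T}}+\left(\frac{L\Delta\varsigma}{T}\right)^{2/3}.$$

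In case (O), the last term equals $(L\Delta n/T)^{1/3}(\sigma\sqrt{L\Delta/T})^{2/3}$. It is then at most the sum of the other two.

**Theorem 2.** *Let $n\ge2$, $0\le\tau\le T$, $T\ge17K$ and $\mathcal R\le L\Delta$. In each of the cases (O) and (A), and for every $\eta>0$, there is an instance with $d\le2$ that satisfies Assumptions 1–4 and has*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\ge c\,\mathcal R.$$

The condition $\mathcal R\le L\Delta$ excludes only a trivial range, since $\|\nabla f(x_0)\|^2\le2L\Delta$.

**Theorem 3.** *Under Assumptions 1–3, suppose that $f$ is convex, with a minimizer $x^*$ satisfying $\|x_0-x^*\|\le R$. Let $J=1+\lfloor\log_2T\rfloor$. If $\eta\le10^{-4}/(nLJ^2)$, then*
$$\frac1T\sum_{k<T}\mathbb E f(v_k)-f(x^*)\le\frac{R^2}{\eta T}+\eta\sigma^2+144\,\eta^2L\varsigma^2.$$

By convexity, the same bound holds at the average of the views. In case (O), the last term is at most $\eta\sigma^2$, and tuning $\eta$ gives
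$$\mathcal O\left(\frac{nLR^2J^2}{T}+\frac{\sigma R}{\sqrt T}\right).$$

**Remarks.** Fix $L$, $\Delta$ and $\sigma>0$, and put no restriction on delays. Theorems 1 and 2 then give the rate $\Theta(1/\sqrt T+(n/T)^{2/3})$. Lock-free SGD therefore keeps the sequential rate exactly when $n=\mathcal O(T^{1/4})$. In case (O), instantaneous reads extend this range to $n=\mathcal O(\sqrt T)$. Convexity does the same, up to logarithms. The special case of instantaneous reads and writes recovers the guarantee of [12].

Theorem 2 concerns the unmodified algorithm, and Theorem 1 suggests a simple modification. Each thread reads a shared counter before reading $X$, and atomically fetches and increments it afterwards. If the counter has advanced by more than $2n$, the thread starts again. Otherwise, it draws at that increment.

The rejected attempts of one thread cover disjoint sets of more than $2n$ increments each, so at most half of all attempts are rejected. Accepted attempts have $\tau_k\le2n$. Hence $K=\mathcal O(n)$, however slow the writes are.

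### 3.1 Proof Sketch

The noise contained in the two sums in (1) is
$$\omega_k=\eta\sum_{i<k}Q_{k,i}\xi_i,\qquad \omega_k'=\eta\sum_{i<k}P_{k,i}\xi_i.$$
The type of scheduler matters only through the following estimate.

**Lemma 1.** *Both $\sum_{k<T}\mathbb E\|\omega_k\|^2$ and $\sum_{k<T}\mathbb E\|\omega_k'\|^2$ are at most $36\eta^2\varsigma^2T$.*

For Theorem 1, we divide the execution into blocks of $B$ draws. We view the masked stale gradients written during a block as one search direction. At most $2n$ jobs cross the boundaries of a block. Different pieces of one update occupy disjoint coordinates, so after re-indexing, each such job is charged only once.

A slow read can still accumulate the motion of about $\tau/B$ blocks. This causes a relative error of order $\eta Ln\sqrt{\tau/B}$ in the search direction. Smoothness requires $B\lesssim1/(\eta L)$. Coherence therefore holds when $\eta Ln$ and $(\eta L)^3n^2\tau$ are small, which gives the cube root.

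For Theorem 3, we bound the effect of all delays by the coordinate-wise square variation of the trajectory. Convexity controls the motion at each of $J$ dyadic time scales. This bounds the variation at the cost of a factor $J^2$.

## 4 Worst-case executions

We prove Theorem 2 with explicit executions, starting with the one that produces the cube root.

### 4.1 A cycle driven by torn reads

One thread descends a long, shallow channel. The other threads combine a coordinate from its start with a coordinate from its end. Their view lies on a steep wall, and their updates move the model to the top of the next channel.

**Lemma 2.** *There is a universal constant $C_1\ge2$ with the following property. Let $\ell\ge n\ge2$ be integers with $\eta L\,n^{2/3}\ell^{1/3}\ge C_1$. There are a function on $\mathbb R^2$ satisfying Assumption 1 and an oblivious schedule such that, with exact gradients,*
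$$\|\nabla f(x_k)\|^2\ge\frac{\Delta}{3\eta\ell}\qquad\text{for all }k\ge0.$$
*Every job overlaps fewer than $\ell+n$ other jobs.*

*Proof.* Use the orthonormal coordinates
$$s=\frac{X[1]+X[2]}{\sqrt2},\qquad u=\frac{X[2]-X[1]}{\sqrt2},$$
and start at the origin. Set
$$\theta=\frac13\Big(\frac n\ell\Big)^{1/3},\qquad D^2=\frac{\eta\ell\Delta}{3},\qquad w=\theta D,\qquad \lambda=\frac{2\theta}{(1-\theta)(n-1)\eta}.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Define
$$F(a,b)=-\chi(b)\left[(1+\theta^2)b+\frac{\sin 2\pi(a-b)}{2\pi}\right],$$
$$f(s,u)=\frac\Delta3\,F\Big(\frac sD,\frac uw\Big)+\frac\lambda2(u-w)_+^2.$$

Since $\theta\le1/3$, we have $|F|\le3$ and $\|\nabla^2F\|\le C_0$ for a universal constant $C_0$. Thus $f(0)=0$ and $f\ge-\Delta$. As $w\le D$, the Lipschitz constant of $\nabla f$ is at most
$$\frac{C_0\Delta}{3w^2}+\lambda\le\frac{C_0}{\eta\ell\theta^2}+\frac{6\theta}{\eta n}=\frac{9C_0+2}{\eta\,n^{2/3}\ell^{1/3}}.$$
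This is at most $L$ if we take $C_1=9C_0+2$.

For an integer $i\ge0$, consider the segment $\{((i+t)D,tw):0\le t\le1\}$. On it, $a-b=i$, $\chi=1$, $\chi'=0$ and $u\le w$. Hence
$$\nabla f=-\frac{\Delta}{3D}(1,\theta),\qquad -\eta\nabla f=\frac{(D,w)}{\ell}. \tag{2}$$

Round $i$ starts at $(iD,0)$ and proceeds as follows.

1. Threads $2,\dots,n$ read $X[1]$.
2. Thread 1 performs $\ell$ complete jobs. By (2), the memory reaches $((i+1)D,w)$.
3. Threads $2,\dots,n$ read $X[2]$ and draw.
4. Threads $2,\dots,n$ write their updates.

The torn view has coordinates $v[1]=iD/\sqrt2$ and $v[2]=((i+1)D+w)/\sqrt2$. Its $u$-coordinate is $(D+w)/2\ge2w$, so its gradient is $(0,\lambda(D-w)/2)$. The final writes therefore decrease $u$ by
$$(n-1)\eta\lambda(D-w)/2=w.$$
The round ends at $((i+1)D,0)$, where the next one begins.

At every draw, the memory lies on one of the segments. By (2), its squared gradient norm is at least $\Delta^2/(9D^2)=\Delta/(3\eta\ell)$. ∎

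### 4.2 Proof of Theorem 2

For each $\eta$, it suffices to attain each term of $\mathcal R$ separately, up to a constant. We use two standard noiseless executions in dimension one.

*Ramp.* Let $f(x)=-\epsilon x+\frac L2(x-\eta T\epsilon)_+^2$, with $\epsilon^2=\Delta/(\eta T+1/L)$. Run one thread from $0$. Assumption 1 holds, and
$$f'(x_k)^2=\frac{\Delta}{\eta T+1/L}\qquad(k<T). \tag{3}$$

*Lock-step.* Let $f(x)=Lx^2/2$ and $f(x_0)=\Delta$. In each round, the threads read and draw one after another, and then all write. Here $\tau_k=0$, and a round multiplies $X$ by $1-\eta Ln$. If $\eta Ln\ge2$, then $f'(x_k)^2\ge2L\Delta\ge\mathcal R$ for all $k$. We may therefore assume $\eta Ln<2$.

**First term.** If $\eta L\le2C_1/K$, then (3) is at least $cL\Delta K/T$. Otherwise, let
$$\ell=\left\lceil\frac{C_1^3}{n^2(\eta L)^3}\right\rceil.$$
From $\eta Ln<2\le C_1$ we get $\ell\ge n$. From $\eta L>2C_1/K$ we get
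$$\ell\le\frac{2C_1^3}{n^2(\eta L)^3}\le\frac{n+\tau}4.$$
Hence $\ell+n\le\tau$, and the execution of Lemma 2 satisfies Assumption 4. Its squared gradient norms are at least
$$\frac{\Delta}{3\eta\ell}\ge\frac{L\Delta\,n^2(\eta L)^2}{6C_1^3}\ge c\,\frac{L\Delta\,n^2}{K^2}=c\,\frac{L\Delta K}{n+\tau}\ge c\,\frac{L\Delta K}{2T}.$$

**Noise terms.** The second and third terms of $\mathcal R$ equal $\Delta/(\eta_iT)$ for $i=1,2$. Since $\mathcal R\le L\Delta$, we have $\eta_iLT\ge1$. If $\eta\le\eta_i$, then (3) gives half of the corresponding term.

It remains to treat $\eta>\eta_i$. Take $f(x)=Lx^2/2$, $x_0=0$, and independent noises uniform on $\{\pm\sigma\}$. Let $m=\lceil1/(4\eta L)\rceil$. Then $n/8\le m\le T/2$, and Bernoulli's inequality gives
$$(1-\eta L)^{2t}\ge\tfrac12\qquad(0\le t<m). \tag{4}$$

For the second term, run one thread. For all $k\ge m$,
$$\mathbb Ef'(x_k)^2=\eta^2L^2\sigma^2\sum_{t<k}(1-\eta L)^{2t}\ge\frac{\eta L\sigma^2}8\ge\frac{\Delta}{8\eta_1T}.$$

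The third term needs proof only in case (A). The scheduler repeats the following round, in which every $\tau_k$ is zero.

1. Run $2n$ jobs one at a time. Suspend a job before its write if $|g|\ge\sigma$ and fewer than $n-1$ jobs are suspended.
2. Select a largest group of suspended jobs whose gradients have the same sign. With probability $1/2$, let this group write.
3. Run $m$ jobs on a free thread, and then complete all suspended jobs.

Each draw has $|g|\ge\sigma$ with conditional probability at least $1/2$. Step 1 therefore suspends $n-1$ jobs with probability at least $1/2$. On that event, the two outcomes of step 2 differ by at least $\eta\sigma(n-1)/2$. After step 2, we thus have
$$\mathbb EX^2\ge\eta^2\sigma^2(n-1)^2/32.$$

By (4), at least half of this bound holds at each draw of step 3. These draws form at least $1/17$ of a round. Since $2n+m\le T$, complete rounds cover at least half of the first $T$ draws. The average squared gradient is therefore at least $c\,\eta^2L^2n^2\sigma^2\ge c\,\Delta/(\eta_2T)$. ∎

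The same two standard executions show that the term $nLR^2J^2/T$ in the convex rate is tight up to $J^2$, for $T\ge n$. Lock-step rules out $\eta Ln\ge2$. For smaller $\eta$, a ramp that bends at $R/2$, with $\epsilon=\min\{R/(4\eta T),LR/2\}$, leaves an error of at least $\epsilon R/4\ge nLR^2/(32T)$.

## 5 Conclusion

Treating partial writes as sparsified stale gradients gives the exact ergodic rate of lock-free SGD on smooth non-convex objectives. Under an oblivious scheduler, slow computations and slow writes cost no more than running the threads in lock-step. Slow reads multiply the delay term by $(1+\tau/n)^{1/3}$. Under convexity, this factor is at most polylogarithmic.

Our lower bounds concern constant learning rates. We have not determined whether the logarithms in the convex bound are necessary, and our results for adaptive schedulers require bounded noise.

## A Proof of Theorem 1

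### A.1 Useful facts

All iterates, views and gradients are square integrable, by (1), smoothness and induction. The process $M_k=\sum_{i<k}\xi_i$ is an $(\mathcal F_k)$-martingale.

Call a job *pending on $j$* if it has drawn but has not yet written coordinate $j$. Let $r_{kj}\in[k-\tau_k,k]$ be the number of draws before job $k$ reads $j$.

- **(F1)** Jobs of one thread occupy disjoint time intervals. In particular, at most $n$ jobs are in progress at any time.
- **(F2)** The mask $Q_{k,i}$ selects $j$ exactly when $i\in[r_{kj},k)$ or job $i$ is pending on $j$ at that read. The two cases are disjoint.
- **(F3)** At most $2nT$ pairs $i<k<T$ have $Q_{k,i}\ne0$.

To prove (F3), note that such a job $i$ either draws during the read phase of $k$ or is in progress when that phase begins. There are at most $\tau_k+n$ such jobs. By (F1), $\sum_{k<T}\tau_k\le nT$.

### A.2 Proof of Lemma 1

In case (O), the masks are deterministic and $P_{k,i}\le Q_{k,i}$. Orthogonality of martingale differences and (F3) bound both sums by $2\eta^2n\sigma^2T$.

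In case (A), (F1) gives $\|\omega_k'\|\le\eta n\sigma$. By (F2),
$$\omega_k[j]/\eta=(M_k-M_{r_{kj}})[j]+\rho_k[j],$$
where $\rho_k[j]$ is a sum of at most $n$ terms $\xi_i[j]$ with $Q_{k,i}\neq0$. Cauchy–Schwarz and (F3) give $\sum_k\|\rho_k\|^2\le2n^2\sigma^2T$.

For the martingale part, fix a thread and consider its $t$-th job. Let $\alpha$ be the number of draws before its first read, and let $\alpha'$ be its index. Cap both at $T$, using the value $T$ if the event does not occur. Both are stopping times. Doob's inequality in each coordinate gives
$$\mathbb E\sum_j\max_{\alpha\le r\le\alpha'}(M_{\alpha'}-M_r)[j]^2\le16\,\mathbb E\|M_{\alpha'}-M_\alpha\|^2\le16\sigma^2\,\mathbb E[\alpha'-\alpha].$$
For each thread, the lengths $\alpha'-\alpha$ sum to at most $T$. Therefore
$$\sum_{k<T}\mathbb E\|\omega_k\|^2\le2\eta^2(16n+2n^2)\sigma^2T\le36\eta^2n^2\sigma^2T.\qquad∎$$

### A.3 Bounding masked stale gradients

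Let $B=\lceil16K\rceil$, $\gamma=\eta B$ and $\beta=2n/B$. Since $n\le K$, $n^2\tau\le K^3$ and $B\le17K$,
$$\gamma L\le\frac18,\qquad\beta\le\frac18,\qquad\beta^2\Big(\frac\tau B+2\Big)\le\frac1{1024}+\frac1{32}\le\frac1{25}. \tag{5}$$

We may continue the execution after draw $T-1$ by running only the thread that made this draw. The assumptions still hold. Since $B\le T$, rounding $T$ up to a multiple of $B$ costs at most a factor of two. We therefore assume that $B$ divides $T$.

**Blocks.** For $0\le b<T/B$, block $b$ consists of the events from draw $bB$ until just before draw $(b+1)B$. The reads before draw $0$ also belong to block $0$. Write $b(k)=\lfloor k/B\rfloor$.

Let $\Phi_{b,i}$ be the mask of coordinates that job $i$ writes during block $b$. Absolute values and inequalities between vectors are taken entrywise. Define
$$y_b=x_{bB}-\omega'_{bB},\qquad G_b=\nabla f(y_b),$$
$$\bar h_b=\frac1B\sum_i\Phi_{b,i}h_i,\qquad a_b=\frac1B\sum_i\Phi_{b,i}|h_i|.$$
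The vector $y_b$ is $\mathcal F_{bB}$-measurable, and $y_0=x_0$. By (1),
$$y_{b+1}=y_b-\gamma(\bar h_b+\bar\xi_b),\qquad\bar\xi_b=\frac{M_{(b+1)B}-M_{bB}}B. \tag{6}$$

For a sequence indexed by blocks, write $\|G\|_*^2=\sum_{b<T/B}\mathbb E\|G_b\|^2$. Put
$$Z^2=\frac{2\eta^2L^2T}{B}\,(36\varsigma^2+B\sigma^2).$$

**Lemma 3 (coherence of blocks).** *We have*
$$\|\bar h-G\|_*\le\tfrac12\|G\|_*+2Z,\qquad\|a\|_*\le\tfrac43\|G\|_*+2Z.$$

Without noise, the cosine between the sequences $\bar h$ and $G$ is thus at least $\sqrt3/2$. This takes the place of the coherence assumption of [1].

*Proof.* Call a job $k<T$ *regular* if it starts and finishes within one block, and *crossing* otherwise. A crossing job whose lifetime meets a block is in progress at one of the two boundaries of that block. Hence each block meets at most $2n$ crossing jobs, and contains between $B-2n$ and $B$ regular jobs.

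Set
$$e_b^{(1)}=\frac1B\sum_{k\text{ regular in }b}|h_k-G_b|,\qquad e_b^{(2)}=\frac1B\sum_{k\text{ crossing}}\Phi_{b,k}|h_k|,$$
and $e=e^{(1)}+e^{(2)}$. Then
$$|\bar h_b-G_b|\le\beta|G_b|+e_b,\qquad a_b\le|G_b|+e_b. \tag{7}$$

*Position of a view.* Let $Y$ be the vector that starts at $x_0$ and receives the same writes as $X$, with $h_i$ in place of $g_i$. By (1),
$$v_k-y_{b(k)}=\delta_k+\nu_k,\qquad\nu_k=\omega_k-\eta(M_k-M_{b(k)B}). \tag{8}$$
Here $\delta_k[j]$ is the value of $Y[j]$ when job $k$ reads $j$, minus its value at draw $b(k)B$. Lemma 1 and martingale orthogonality give
$$L^2\sum_{k<T}\mathbb E\|\nu_k\|^2\le BZ^2.$$

Let $\mathcal B_k$ be the set of blocks met by the read phase of $k$, including its draw. These blocks are consecutive and number at most $\tau/B+2$. They contain both instants in the definition of $\delta_k[j]$, so
$$|\delta_k|\le\gamma\sum_{b\in\mathcal B_k}a_b. \tag{9}$$

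*Regular jobs.* For these jobs, $\mathcal B_k=\{b(k)\}$. Cauchy–Schwarz, smoothness, (8) and (9) give
$$\|e^{(1)}\|_*\le\Big(\frac1B\sum_{k\text{ regular}}\mathbb E\|h_k-G_{b(k)}\|^2\Big)^{1/2}\le\gamma L\|a\|_*+Z.$$

*Crossing jobs.* A job writes each coordinate at most once, so $\sum_b\|\Phi_{b,k}h_k\|^2\le\|h_k\|^2$. Apply Cauchy–Schwarz within each block, and then sum by job:
$$\|e^{(2)}\|_*^2\le\frac{2n}{B^2}\sum_{k\text{ crossing}}\mathbb E\|h_k\|^2.$$
The duration of the writes does not appear in this bound.

By (8), $\|h_k\|\le\|G_{b(k)}\|+L\|\delta_k\|+L\|\nu_k\|$. Each block belongs to $\mathcal B_k$ for at most $2n$ crossing jobs. Together with (9), this gives
$$\sum_{k\text{ crossing}}\mathbb E\|G_{b(k)}\|^2\le2n\|G\|_*^2,\qquad\sum_{k\text{ crossing}}\mathbb E\|\delta_k\|^2\le2n\gamma^2\Big(\frac\tau B+2\Big)\|a\|_*^2.$$
By the triangle inequality,
$$\|e^{(2)}\|_*\le\beta\|G\|_*+\gamma L\,\beta\sqrt{\tau/B+2}\;\|a\|_*+\sqrt\beta\,Z.$$

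*Combining the bounds.* By (5),
$$\|e\|_*\le0.15\|a\|_*+0.125\|G\|_*+1.36Z.$$
Substituting $\|a\|_*\le\|G\|_*+\|e\|_*$ gives $\|e\|_*\le\frac13\|G\|_*+2Z$. Both claims now follow from (7). ∎

### A.4 Derivation of the theorem

We have $\mathbb E\langle G_b,\bar\xi_b\rangle=0$ and $\mathbb E\|\bar\xi_b\|^2\le\sigma^2/B$. Smoothness and (6) therefore give
$$\mathbb Ef(y_{b+1})\le\mathbb Ef(y_b)-\gamma\,\mathbb E\langle G_b,\bar h_b\rangle+L\gamma^2\Big(\mathbb E\|\bar h_b\|^2+\frac{\sigma^2}B\Big).$$
Use $2\langle G_b,\bar h_b\rangle=\|G_b\|^2+\|\bar h_b\|^2-\|\bar h_b-G_b\|^2$ and $\gamma L\le1/2$. Summing over blocks,
$$\|G\|_*^2\le\frac{2\Delta}\gamma+\|\bar h-G\|_*^2+2\eta L\sigma^2\frac TB.$$
Lemma 3 bounds the middle term by $\frac12\|G\|_*^2+8Z^2$. Hence
$$\frac BT\|G\|_*^2\le\frac{4\Delta}{\eta T}+4\eta L\sigma^2+16\frac BTZ^2,\qquad\frac BTZ^2\le72\eta^2L^2\varsigma^2+\frac{\eta L\sigma^2}4. \tag{10}$$

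Finally, $x_k-y_{b(k)}$ has a decomposition of the form (8), with $\omega_k'$ in place of $\omega_k$ and a first term bounded entrywise by $\gamma a_{b(k)}$. Thus
$$\Big(\frac1B\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\Big)^{1/2}\le\|G\|_*+\gamma L\|a\|_*+Z\le2\|G\|_*+2Z.$$
Squaring, multiplying by $B/T$ and applying (10) proves Theorem 1. ∎

## B Proof of Theorem 3

Write $f^*=f(x^*)$, and let $q_k=v_k-z_k$ for $0\le k<T$. Set $h_k=\xi_k=q_k=0$ for all other integers $k$, and extend $g_k$ and $z_k$ accordingly. For an integer interval $I$, let $A_I=\eta\sum_{k\in I}h_k$. Define
$$S=\eta\sum_{k=0}^{T-1}\mathbb E[f(v_k)-f^*],\qquad H=\eta^2\sum_k\mathbb E\|h_k\|^2,\qquad N=\eta^2\sigma^2T,$$
$$\Gamma=\max_{m\ge0,\;0\le t\le T}\Big|\eta\sum_{s<t}\mathbb E\langle h_{s+m},q_s\rangle\Big|,\qquad V=\mathbb E\sum_j\max_{\mathcal I}\sum_{I\in\mathcal I}A_I[j]^2.$$
The last maximum ranges over families of disjoint integer intervals in $[0,T)$. It is taken inside the expectation, so it covers intervals chosen by an adaptive scheduler.

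### B.1 Bounding the effect of delays

We show that
$$\Gamma\le\sqrt H\Big(2\sqrt{nV}+2n\sqrt H+6\eta\varsigma\sqrt T\Big). \tag{11}$$

Let $p_s=\eta\sum_{i<s}P_{s,i}h_i$. For fixed $s$ and $j$, let $\mathcal P$ be the set of jobs pending on $j$ when job $s$ reads $j$. Let $\mathcal P'$ be the same set just before draw $s$. By (1) and (F2),
$$q_s[j]=p_s[j]+A_{[r_{sj},s)}[j]+\psi_s[j]+\omega_s[j],$$
where
$$\psi_s[j]=\eta\sum_{i\in\mathcal P\setminus\mathcal P'}h_i[j]-\eta\sum_{i\in\mathcal P'\setminus\mathcal P}h_i[j].$$
We bound the four contributions to $\Gamma$ by Cauchy–Schwarz.

*Pending updates.* Let $I_{ij}$ be the interval of indices $s$, with $i<s<t$, for which $P_{s,i}$ selects $j$. Exchanging the order of summation gives
$$\eta\sum_{s<t}\langle h_{s+m},p_s\rangle=\sum_{i,j}\eta\,h_i[j]\,A_{I_{ij}+m}[j].$$
For a fixed thread and coordinate, these intervals are disjoint. The expectation is therefore at most $\sqrt{HnV}$ in absolute value.

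*Motion during a read.* For a fixed thread and coordinate, the intervals $[r_{sj},s)$ are also disjoint. Thus $\mathbb E\sum_{s,j}A_{[r_{sj},s)}[j]^2\le nV$, which contributes at most $\sqrt{HnV}$.

*Changes of the pending set.* The sum $\psi_s[j]$ has at most $2n$ terms. Job $i$ appears in it only if its draw, or its write to $j$, falls in the read phase of $s$. By (F1), this happens for at most $2n$ values of $s$. Hence $\sum_s\mathbb E\|\psi_s\|^2\le4n^2H$, which contributes at most $2nH$.

*Noise.* By Lemma 1, the terms $\omega_s$ contribute at most $6\eta\varsigma\sqrt{TH}$.

Adding the four contributions proves (11).

### B.2 Bounding the variation

Put $U=R^2+H+N+2\Gamma$. Convexity gives
$$\langle h_k,z_k-x^*\rangle\ge f(v_k)-f^*-\langle h_k,q_k\rangle.$$
Expand $\|z_{k+1}-x^*\|^2$, take expectations and sum over $k<t$. Using this inequality, we obtain
$$\mathbb E\|z_t-x^*\|^2\le U\quad\text{for all }t,\qquad 2S\le U. \tag{12}$$

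Now fix an integer $\ell\ge1$. For $0\le s<T$, the same expansion around $z_s$ gives
$$\mathbb E\|z_{s+\ell}-z_s\|^2=\sum_{m=0}^{\ell-1}\mathbb E\Big[\eta^2\|g_{s+m}\|^2+2\eta\langle h_{s+m},z_s-z_{s+m}\rangle\Big].$$
By convexity when $s+m<T$, and trivially otherwise,
$$\langle h_{s+m},z_s-z_{s+m}\rangle\le f(v_s)-f^*+\langle h_{s+m},q_{s+m}\rangle-\langle h_{s+m},q_s\rangle.$$
Multiply by $\eta$, take expectations and sum over $0\le s<T$. The three terms on the right contribute at most $S$, $2\Gamma$ and $\Gamma$. Therefore
$$\sum_{s=0}^{T-1}\mathbb E\|z_{s+\ell}-z_s\|^2\le\ell(H+N+2S+6\Gamma)\le4\ell U.$$

The only other nonzero increments have $-\ell<s<0$. By (12), each has mean square at most $4U$. Moreover, $A_{[s,s+\ell)}$ differs from $z_s-z_{s+\ell}$ by $\eta\sum_{k=s}^{s+\ell-1}\xi_k$. The mean squares of these noise sums add up to at most $\ell N\le\ell U$. Hence
$$\sum_{s\in\mathbb Z}\mathbb E\|A_{[s,s+\ell)}\|^2\le18\,\ell U. \tag{13}$$

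Fix an offset $o\in\{0,\dots,2^J-1\}$, and consider the dyadic intervals
$$o+[a2^m,(a+1)2^m),\qquad a\in\mathbb Z,\quad0\le m<J.$$
Every interval in $[0,T)$ is a disjoint union of at most $2J$ of them, and disjoint intervals use distinct pieces. By Cauchy–Schwarz,
$$V\le2J\sum_{I\text{ dyadic}}\mathbb E\|A_I\|^2.$$
A given interval of length $2^m$ is dyadic for a fraction $2^{-m}$ of the offsets. Averaging over $o$ and applying (13) gives
$$V\le36J^2U. \tag{14}$$

### B.3 Derivation of the theorem

Smoothness gives $\|h_k\|^2\le2L(f(v_k)-f^*)$, so $H\le2\eta LS\le\eta LU$. Substitute this bound and (14) into (11). Since $n\eta LJ^2\le10^{-4}$,
$$\Gamma\le12J\sqrt{n\eta L}\;U+2n\eta LU+6\sqrt{U\eta^3L\varsigma^2T}\le\Big(0.1202+\frac18\Big)U+72\eta^3L\varsigma^2T.$$
By the definition of $U$,
$$U\le R^2+N+\tfrac12U+144\eta^3L\varsigma^2T.$$
Consequently,
$$S\le U/2\le R^2+\eta^2\sigma^2T+144\eta^3L\varsigma^2T.$$
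Dividing by $\eta T$ proves Theorem 3. ∎
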